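# The storage that methods with memory need to approach efficiency index two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how efficient a root-finding method can be if it keeps only $m$ real numbers between evaluations. These numbers may be updated recursively and may depend on the whole history. The rules may be any maps definable in an o-minimal structure, and the evaluations are function values or, more generally, Hermite data. For stationary methods of this kind, the best efficiency index $E_m$ that can be guaranteed on a neighbourhood of a function satisfies $2-E_m\asymp 2^{-m/2}/m$. In particular, no finite set of self-accelerating parameters gives index two. We also treat adaptive methods that keep a nondecreasing number $m_n\ge5$ of reals and perform polynomially many arithmetic operations and comparisons at step $n$. Such a method can guarantee an error $\exp(-c2^n)$ after $n$ evaluations if and only if $\sum_n 2^{-m_n/2}/m_n<\infty$.

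**Keywords.** Nonlinear equations, Methods with memory, Self-accelerating parameter, Efficiency index, Storage.

**2020 Mathematics Subject Classification.** 65H05, 65Y20, 03C64.

## 1. Introduction

An iteration of order $p$ that makes $d$ evaluations per step has efficiency index $p^{1/d}$. Without memory, order $2^{d-1}$ is attained by the methods of Kung and Traub [9]. Colbrook [5] has recently given a proof of their conjecture that this order is maximal. Memory raises the order without further evaluations. Traub's method [13]

$$
w_n=x_n+\gamma_nf(x_n),\qquad x_{n+1}=x_n-\frac{f(x_n)}{f[x_n,w_n]},\qquad \gamma_{n+1}=-\frac1{f[x_n,w_n]}\tag{1.1}
$$

has one self-accelerating parameter and order $1+\sqrt2$. Džunić [8] used two parameters, and Lotfi and Assari [10] used three and four. Cassel [4] obtained derivative-free methods whose index tends to two as more points are kept.

Torkashvand [12] asked whether an iterative method can have efficiency index two. With three parameters and three evaluations he obtained the orders $7.53113$, $7.94449$, $7.99315$ and $7.99915$ by remembering one, two, three and four previous iterations. The last value is rounded to $8$ in [12]. His fully adaptive scheme remembers everything, so its storage grows linearly with the number of steps. This leaves open whether better parameters could give order $8$ with bounded storage and, if they cannot, how much storage is needed.

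The known barriers do not decide this. Brent, Winograd and Wolfe [3] proved that with unlimited memory the best order per function value is two. Rissanen [11] and Woźniakowski [14] obtained smaller bounds for iterations that use only a fixed number of the latest points. A recursively updated parameter, however, can depend on all earlier data, and the smaller bounds then do not apply.

In this work we restrict the number of stored reals and let them depend on the entire past. For the classes of methods defined in Section 2.1 we prove two results.

- The best index of a stationary method with $2k+1$ registers satisfies
$$
\frac1{20(3k+5)2^k}\le 2-E_{2k+1}\le\frac4{3k\,2^k},\qquad k\ge1.\tag{1.2}
$$
- An adaptive method with a nondecreasing number $m_n\ge5$ of registers can have error $\exp(-c2^n)$ exactly when $\sum 2^{-m_n/2}/m_n$ converges. Thus about $2\log_2(n\log n)$ registers suffice, while $2\log_2n+O(1)$ do not.

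Two ingredients come from earlier work. Perturbing $f$ by multiples of the polynomial that vanishes at the previous iterates is the classical adversary argument, as in [3]. Bounding a number of transmitted reals by the rank of a derivative is in the spirit of Abelson [1]. The main new step is Lemma 3.1, which turns a shortage of registers into a loss of accuracy of the right size and frequency.

Section 2 has two parts, which contain the definitions and a family of methods with compressed memory. Section 3 proves the barrier. Section 4 treats adaptive methods. Comparisons are given in Section 5 and concluding remarks in Section 6.

## 2. A Family of Methods with Compressed Memory

### 2.1. Methods with registers

A map is *tame* if it is definable in an o-minimal expansion of the real field [6]. The expansion is arbitrary, but is fixed for each method. Finite formulas built from arithmetic operations, comparisons, radicals, $\exp$, $\log$ and analytic weight functions restricted to compact boxes are tame [7].

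**Definition 2.1.** A *method* has states $s_n\in Q\times\mathbf R^{m_n}$, where $Q$ is a finite set of labels, and tame rules $X_n,\Phi_n$. Its run on $f$ from $s_0$ is

$$
x_n=X_n(s_{n-1}),\qquad y_n=f^{(\mu_n)}(x_n),\qquad s_n=\Phi_n(s_{n-1},y_n),\qquad n=1,2,\dots\tag{2.1}
$$

The order $\mu_n$ is determined by $s_{n-1}$ and may not exceed the number of earlier evaluations at the point $x_n$. Derivative-free methods have $\mu_n=0$.

The method is *stationary with $m$ registers* if $m_n=m$ and the rules do not depend on $n$. It is *adaptive* if its $n$th rules are computed by at most $Cn^C$ arithmetic operations and comparisons, with arbitrary real constants, for some $C$.

Only the numbers held while $f$ is being evaluated are counted. A multipoint method such as (1.1) is stationary, with the label recording the substep. Some restriction on the rules is unavoidable, since an arbitrary injection could put the whole history into one register.

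For a zero $\alpha$ of $f$, put $e_n=\min_{j\le n}|x_j-\alpha|$. Following [3], we measure speed on a neighbourhood of a function.

**Definition 2.2.** A method *guarantees* a property if there are an initial state, a real polynomial $f_*$ with a simple real zero $\alpha_*$, and a neighbourhood of $f_*$ such that the property holds for every $f$ in that neighbourhood. Neighbourhoods are taken among real entire functions with locally uniform convergence, and $\alpha$ is the zero of $f$ near $\alpha_*$.

We let $E_m$ be the supremum of the numbers $\rho$ for which some stationary method with $m$ registers guarantees
$$\limsup_{n\to\infty}\big(\log^+(1/e_n)\big)^{1/n}\ge\rho .$$

### 2.2. The compressed methods

Let $g$ be the local inverse of $f$, so that $\alpha=g(0)$. A *cycle of length $k$* starts from two polynomials $P_0,W_0$ of degree at most $k$, with $W_0(0)=1$. The first approximates $g$, and the second describes the shape of the error $g-P_0$. Number the evaluations within the cycle by $j=1,\dots,k$, and write

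$$
\pi_j(y)=\prod_{i\le j}(y-y_i),\qquad \mathcal N_j=\sum_{i\le j}d_i\pi_{i-1}+\pi_jP_j .
$$

The cycle is

$$
\begin{cases}
x_j=\mathcal N_{j-1}(0),\qquad y_j=f(x_j),\\[2pt]
d_j=\dfrac{x_j-\sum_{i<j}d_i\pi_{i-1}(y_j)}{\pi_{j-1}(y_j)},\qquad \beta_j=\dfrac{d_j-P_{j-1}(y_j)}{W_{j-1}(y_j)},\\[8pt]
P_j=\dfrac{P_{j-1}+\beta_jW_{j-1}-d_j}{y-y_j},\qquad W_j=W_{j-1}\bmod y^{k-j+1}.
\end{cases}\tag{2.2}
$$

The next cycle starts from $\mathcal N_k$ and $\pi_k/\pi_k(0)$. If a value of $f$ vanishes, the method stays at that point.

Here $d_j=g[y_1,\dots,y_j]$, and $P_j,W_j$ are polynomials of degree at most $k-j$. After $j$ evaluations we store the $y_i$ and $d_i$ for $i\le j$, the coefficients of $P_j$, and the nonconstant coefficients of $W_j$. This takes
$$2j+(k-j+1)+(k-j)=2k+1$$
registers.

To start from a guess $x_0$, evaluate $v_i=f(x_0+if(x_0))$ for $0\le i\le k$. Let $P_0$ interpolate $g$ at $v_0,\dots,v_k$, and let $W_0=\prod_{i=1}^k(1-y/v_i)$. This needs no additional registers.

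Suppose that $f$ is real analytic near the simple zero $\alpha$. Choose $R\le1$ such that $g$ is holomorphic on $|y|\le R$. Let $\|\cdot\|$ be the maximum norm on this disc, and put $A=\max(\|g\|,4/R)$. The maximum principle gives $\|\varphi[z,\cdot]\|\le A\|\varphi\|$ for $|z|\le R/2$.

We call $(P_0,W_0)$ *admissible with sizes $(\varepsilon,\delta)$* if $W_0$ is a constant multiple of a monic polynomial $W$ with all zeros in $|y|\le R/2$, and

$$
g-P_0=Wh,\qquad \|h\|\le3A^{k+1},\qquad |W(0)|=\varepsilon,\qquad |h(0)|=\delta .
$$

The starting pair has $h=g[v_1,\dots,v_k,\cdot]-g[v_0,\dots,v_k]$. It is therefore admissible, and its sizes tend to zero as $x_0\to\alpha$.

**Lemma 2.3.** *There is a constant $\Gamma$, depending only on bounds for $f$ and $g$ near the zero, for which the following holds with $\Gamma_k=\Gamma^{k^3}$. Let a cycle start from an admissible pair with $\varepsilon,\delta\le\Gamma_k^{-2}$. Unless it hits $\alpha$, the cycle is well defined and satisfies $|y_j|\le\varepsilon^{2^{j-1}}$. It returns an admissible pair with sizes*

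$$
\delta'\le\Gamma_k\varepsilon,\qquad \varepsilon'\le(\Gamma_k^2\delta)^{2^{k-1}}\varepsilon^{2^k-1}.\tag{2.3}
$$

*Proof.* Rescaling the $W_j$ does not change the $P_j$, so we take the $W_j$ to be truncations of $W$. Put $g_j=g[y_1,\dots,y_j,\cdot]$. We prove by induction that

$$
g_j-P_j=W_jh_j+y^{k-j+1}q_j,\qquad \|h_j\|,\|q_j\|\le C^{(j+1)k^2},\tag{2.4}
$$

where $C$ depends only on $A$. For $j=0$, take $h_0=h$ and $q_0=0$.

Assume (2.4) up to $j-1$. Newton's formula gives $\alpha-x_j=\pi_{j-1}(0)W(0)h_{j-1}(0)$. For $\Gamma$ large enough it follows that

$$
|y_1|\le\Gamma_k\delta\varepsilon,\qquad |y_j|\le\Gamma_k\varepsilon|y_1\cdots y_{j-1}|\quad(j\ge2).\tag{2.5}
$$

Thus the $|y_j|$ decrease strictly and are at most $\varepsilon/\Gamma_k$. The absolute values of the coefficients of $W$ sum to at most $2^k$, so $|W_{j-1}(y_j)|\ge\varepsilon/2$. Hence step $j$ is well defined.

Write $b=k-j+1$, $h=h_{j-1}$ and $q=q_{j-1}$. Then $\beta_j=h(y_j)+\kappa$, where

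$$
\kappa=\frac{y_j^{b+1}q(y_j)}{W_{j-1}(y_j)},\qquad |\kappa|\le2\|q\|\varepsilon^b .
$$

Dividing $g_{j-1}-P_{j-1}-\beta_jW_{j-1}$ by $y-y_j$, we get

$$
g_j-P_j=W_{j-1}h[y_j,\cdot]+y^{b+1}q[y_j,\cdot]+q(y_j)\sum_{i=0}^by_j^iy^{b-i}-\kappa W_{j-1}[y_j,\cdot].\tag{2.6}
$$

Write $W(0)=W_j-yS$, where $S$ is a polynomial. Raising this identity to the power $i$ shows that $\varepsilon^iy^{b-i}$, for $0\le i\le b$, is a combination of $W_j$ and $y^b$ with polynomial coefficients of norm $2^{O(k^2)}$. The same is true of $W_{j-1}$. Since $|y_j|\le\varepsilon$, every term of (2.6) has the form required in (2.4). The norms grow by a factor of at most $C^{k^2}$, which completes the induction.

For the new pair, $g-\mathcal N_k=\pi_k(g_k-P_k)$, and $P_k$ is a constant. Evaluating (2.4) at zero gives $\delta'\le\Gamma_k\varepsilon\le1$. Hence $\|g_k-P_k\|\le2\|g_k\|+1\le3A^{k+1}$.

Finally, (2.5) yields
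$$\Gamma_k\varepsilon|y_1\cdots y_j|\le(\Gamma_k^2\delta\varepsilon^2)^{2^{j-1}}.$$
This gives the bounds for $|y_j|$ and for $\varepsilon'=|y_1\cdots y_k|$. □

**Theorem 2.4.** *Let $f$ be real analytic near a simple zero $\alpha$, and let $x_0$ be close enough to $\alpha$. Method (2.2) uses $2k+1$ registers and $k$ function values per cycle, and its R-order is at least*

$$
p_k=\tfrac12\Big(2^k-1+\sqrt{4^k+1}\Big).
$$

*Consequently $E_{2k+1}\ge p_k^{1/k}\ge2-4/(3k2^k)$.*

*Proof.* Let $(\varepsilon_\nu,\delta_\nu)$ be the sizes at the start of cycle $\nu$, and put $z_\nu=\Gamma_k^3\varepsilon_\nu$. If $z_0<1$ and $\delta_0\le\Gamma_k^{-2}$, then (2.3) shows that the hypotheses of Lemma 2.3 persist. It also gives $z_1\le z_0$ and
$$z_{\nu+1}\le z_\nu^{2^k-1}z_{\nu-1}^{2^{k-1}}.$$
Since $p_k^2=(2^k-1)p_k+2^{k-1}$, we obtain $\log(1/z_\nu)\ge cp_k^\nu$ with $c>0$.

The constants are uniform on a neighbourhood of $f_*(x)=x$, so $E_{2k+1}\ge p_k^{1/k}$. With $u=2^{-k-1}\le1/4$ we have $p_k>2^k(1-u)$ and $(1-u)^{1/k}\ge1-4u/(3k)$, which gives the last inequality. □

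The orders $p_k$ are those of interpolation on the current and the previous cycle, and are not new. For example, $p_3=(7+\sqrt{65})/2$ is the order of the method TM7.53 in [12]. The point of (2.2) is that it needs about half as many registers as the table of these points.

## 3. The Barrier for Bounded Memory

Fix $k\ge1$ and put

$$
r=k+2,\qquad N=2r-2,\qquad L=N+r,\qquad \eta=2^{-r}/5 .
$$

We first show that a method with $2k+1=N-1$ registers can be forced, within $L$ evaluations, to lose a fraction $\eta$ of its digits. We then construct one entire function on which such losses recur.

Consider $L$ consecutive evaluations during which at most $N-1$ registers are used, and renumber them $1,\dots,L$. Take a state $s_0$, real polynomials $F,V$ of degree at most $L+1$, and $c\in[-1,1]^L$. With $F_0=F$ and $\omega_j(x)=\prod_{i\le j}(x-x_i)$, define the *trial run*

$$
x_j=X_j(s_{j-1}),\quad F_j=F_{j-1}+c_jV\omega_{j-1},\quad y_j=F_j(x_j),\quad s_j=\Phi_j(s_{j-1},y_j).\tag{3.1}
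$$

Then $F_l(x_j)=y_j$ for $l\ge j$. The point $x_j$ depends only on $c_1,\dots,c_{j-1}$. The value $y_j$ is affine in $c_j$, with slope $\Omega_j=V(x_j)\omega_{j-1}(x_j)$.

We use two consequences of cell decomposition [6, Chapters 3 and 7].

**(T1)** Outside a closed null set, a tame map is $C^1$ and has locally constant rank. A tame map into a finite set is locally constant outside such a set.

**(T2)** There is a number $K$, depending only on the $L$ rules, with the following property. Fix $s_0,F,V$ and all coordinates of $c$ but one. As a function of the remaining coordinate, each $x_j$ and each $y_j$ is $C^1$ and monotone on each of at most $K$ intervals, which cover $[-1,1]$ up to finitely many points.

For $\varphi=y_j$ or $\varphi=x_j-a$, where $a$ is a constant, and for uniformly distributed $c$, we obtain

$$
\Pr\big(|\varphi|\le M,\ |\partial\varphi/\partial c_i|>\xi M\big)\le K/\xi\qquad(M,\xi>0).\tag{3.2}
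$$

Indeed, on each interval of monotonicity the integral of $|\partial\varphi/\partial c_i|$ over $\{|\varphi|\le M\}$ is at most $2M$. Markov's inequality and Fubini's theorem give (3.2).

*Convention on constants.* Let $B\ge2$. The symbols $\lesssim$, $\asymp$ and $O$ in Lemmas 3.1 and 3.2 and their preparation hide factors of at most $\Lambda=(2BK)^{L^{CL}}$, where $C$ is an absolute constant. This bound holds because the proofs contain a fixed number of inductions of length at most $L$, and each inductive step replaces a constant $\Theta$ by at most $(2BK\Theta)^{C'L^2}$, with $C'$ absolute. By "$t$ is small" we mean $t\le1/\Lambda$ with a larger $C$. The explicit form of $\Lambda$ is needed only in Section 4.

Let $t>0$ be small and let $a\in\mathbf R$. Let $D$ be the complex disc $|z-a|\le t^{2/3}$, and let $I$ be the real interval $|x-a|\le t^{2/3}/2$. Assume that

$$
F(a)=0,\qquad \frac1{2B}\le|F'|\le2B\ \text{ on }I,\qquad |V-t|\le t/2\ \text{ on }D.\tag{3.3}
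$$

If $x_1,\dots,x_{j-1}\in I$, then $F_j-F=O(t)$ and $F_j'-F'=O(t^{1/3})$ on $I$. Thus $|F_j'|\asymp1$ on $I$, and $F_j$ has a unique zero $b_j=a+O(t)$ there.

Put $\varepsilon_j=t^{2^{j-1}}$, so that $\varepsilon_j=t\varepsilon_1\cdots\varepsilon_{j-1}$. Call step $j$ *regular* if all earlier steps are regular and

$$
|x_j-b_{j-1}|\le\varepsilon_j^{1-\eta},\qquad |y_j|\ge|\Omega_j|/(10L).\tag{3.4}
$$

At a regular step, $x_j=a+O(t^{1-\eta})$ lies in $I$, and

$$
\varepsilon_j\lesssim|\Omega_j|\lesssim|y_j|\lesssim\varepsilon_j^{1-\eta},\qquad |x_i-x_j|\asymp|y_i|\quad(i<j).\tag{3.5}
$$

We check this by induction. For $i<j$ we have $|x_i-b_{j-1}|\asymp|F_{j-1}(x_i)|=|y_i|\gtrsim\varepsilon_i$, whereas $|x_j-b_{j-1}|\le\varepsilon_i^{2-2\eta}$. This gives the second relation. Hence $|\Omega_j|\asymp t|y_1\cdots y_{j-1}|$. The first relation now follows from (3.4) and $y_j=F_{j-1}(x_j)+c_j\Omega_j$.

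**Lemma 3.1.** *If $t$ is small and (3.3) holds, there are $c\in[-1,1]^L$ and $1\le j\le L$ such that the steps before $j$ are regular and $|x_j-b_{j-1}|>\varepsilon_j^{1-\eta}$.*

*Proof.* Suppose not. We find a direction in which $c$ can move without changing the state $s_N$, and then show that this direction must be zero.

*Step 1: two good runs with the same past.* By assumption, the first irregular step can only violate the second condition in (3.4). For each $j$ this has probability at most $1/(10L)$, since $y_j$ is affine in $c_j$ with slope $\Omega_j$. So all $L$ steps are regular with probability at least $9/10$.

Call an interior point $c$ of the cube *good* if all its steps are regular, it avoids the exceptional sets in (T1) for the $x_j$, the $y_j$ and the map $(c_1,\dots,c_N)\mapsto s_N$, and

$$
|\partial y_j/\partial c_i|\lesssim\varepsilon_j^{1-\eta},\qquad |\partial x_j/\partial c_i|\lesssim t^{1-\eta}\qquad\text{for all }i,j.\tag{3.6}
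$$

By (3.2) with $\xi=20KL^2$, good points have probability at least $4/5$. By Fubini's theorem there are good points $c,\tilde c$ with the same first $N$ coordinates and with $|c_{N+1}-\tilde c_{N+1}|\ge1$.

*Step 2: a direction that the method has forgotten.* The map $(c_1,\dots,c_N)\mapsto s_N$ has constant rank less than $N$ near our point. It is therefore constant along a $C^1$ curve through that point. Normalize the tangent $(u_1,\dots,u_N)$ so that $\max|u_i|=1$.

Along this curve $x_{N+1}$ is constant. Since $\Omega_{N+1}\ne0$, we can vary $c_{N+1}$ so that $y_{N+1}$ is constant too, and then so is $s_{N+1}$. Continuing in this way, we obtain a $C^1$ curve through $c$, with tangent $u\in\mathbf R^L$, along which $x_j$ and $y_j$ are constant for all $j>N$.

A dot denotes differentiation along this curve at $c$. Put $U_j=\max_{i\le j}|u_i|$. From $\dot y_j=\Omega_ju_j+\sum_{i<j}u_i\,\partial y_j/\partial c_i$ and (3.5), (3.6), we get

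$$
|u_j|\lesssim\varepsilon_j^{-\eta}U_{j-1}+|\dot y_j|/\varepsilon_j .\tag{3.7}
$$

Since $\varepsilon_1\cdots\varepsilon_T\ge\varepsilon_T^2$, the following holds with $M=1$:

$$
U_T\lesssim M\varepsilon_T^{-2\eta}\qquad(1\le T\le L).\tag{3.8}
$$

Write $F_L=F+Vh$, where $h=\sum_{i\le L}c_i\omega_{i-1}$. Define the polynomials

$$
H_i=\partial h/\partial c_i,\qquad v_T=\sum_{i\le T}u_iH_i,\qquad v=v_L .
$$

By (3.6), the coefficients of $H_i-\omega_{i-1}$ in powers of $x-a$ are $O(t^{1-\eta})$. Hence those of $v_T$ are $O(U_T)$.

For $i>j$, neither $x_j$ nor $h(x_j)$ depends on $c_i$, so $H_i(x_j)=0$. Thus $v_T(x_j)=v(x_j)$ for $j\le T$. The chain rule gives

$$
\dot y_j=F_L'(x_j)\dot x_j+V(x_j)v(x_j).\tag{3.9}
$$

In particular, $v(x_j)=0$ for $j>N$.

*Step 3: smallness propagates backwards.* We claim that whenever (3.8) holds for some $M>0$,

$$
|v(x_j)|\lesssim M\varepsilon_j^{r-1/2}\qquad(1\le j\le L).\tag{3.10}
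$$

This is clear for $j>N$. Let $j\le N$, assume it for all larger indices, and put $T=j+r\le L$. Then

$$
\sum_{i=j}^{T}\frac{v(x_i)}{\prod_{j\le l\le T,\ l\ne i}(x_i-x_l)}=v_T[x_j,\dots,x_T]=O(U_T)=O\big(M\varepsilon_j^{-2/5}\big).
$$

For $i>j$, each of the $r$ factors in the denominator has modulus $\gtrsim\varepsilon_i$. The factor with $l=j$ has modulus $\gtrsim\varepsilon_j\ge\varepsilon_i^{1/2}$. So each term with $i>j$ is $O(M)$.

The denominator of the term $i=j$ is $O(\varepsilon_j^{r-r\eta})$, and $r\eta\le1/10$. Therefore $|v(x_j)|\lesssim M\varepsilon_j^{r-1/10-2/5}$, which is (3.10).

*Step 4: the recent points hardly move.* Repeat Steps 2 and 3 at $\tilde c$, using the same curve in the first $N$ coordinates. This gives $\tilde h$ and $\tilde v$. For $j\le N$, the two curves have the same $x_j$ and the same $h(x_j)$. Differentiating, we find

$$
(h-\tilde h)'(x_j)\,\dot x_j=\tilde v(x_j)-v(x_j)=O(\varepsilon_j^{r-1/2}).
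$$

Now $h-\tilde h=\omega_Nq$, where $q=c_{N+1}-\tilde c_{N+1}+O(t^{2/3})$ on $I$. Hence

$$
|(h-\tilde h)'(x_j)|\gtrsim|\omega_N'(x_j)|\gtrsim\varepsilon_1\cdots\varepsilon_{j-1}\varepsilon_j^{N-j}\ge\varepsilon_j^{N-j+1}.
$$

If $r<j\le N$, then $N-j+1\le r-2$, and so $|\dot x_j|\lesssim\varepsilon_j^{3/2}$. By (3.9) and (3.10), also $|\dot y_j|\lesssim\varepsilon_j^{3/2}$. Thus $|\dot y_j|/\varepsilon_j\lesssim\varepsilon_r$ for every $j>r$.

*Step 5: the contradiction.* By Step 4 and (3.7), estimate (3.8) holds with $M=\max(U_r,\varepsilon_r)$. Taking $T=N$ and using $U_N=1$, we get $M\gtrsim\varepsilon_N^{2\eta}=\varepsilon_r^{1/10}$. As $t$ is small, this forces $M=U_r>0$.

Apply (3.10) with this $M$, and let $n\le r$. In the Lagrange formula for $v[x_1,\dots,x_n]$, the $j$th denominator has modulus $\gtrsim\varepsilon_j^{r-1}$. Hence $v[x_1,\dots,x_n]=O(t^{1/2}U_r)$.

On the other hand, $\omega_{i-1}[x_1,\dots,x_n]$ is $1$ for $i=n$ and $0$ otherwise. Therefore

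$$
v[x_1,\dots,x_n]=v_r[x_1,\dots,x_n]=u_n+O(t^{1-\eta}U_r).
$$

It follows that $U_r\lesssim t^{1/2}U_r$, which is impossible for small $t$. □

We now pass from trial runs to actual runs. Fix a method, an initial state, and a real polynomial $f_*$ with a simple real zero $\alpha_*$. Let $\|\cdot\|$ now be the maximum norm on $|z-\alpha_*|\le1$.

Choose $R\le1/4$ and $B\ge1/R$ so that every real $G$ with $\|G-f_*\|\le2/B$ has the following properties: $\|G\|\le B$, $1/B\le|G'|\le B$ on $[\alpha_*-R,\alpha_*+R]$, and $G$ has a real zero within $R/2$ of $\alpha_*$.

A *position at time $n$ and level $\lambda$* is a pair $(G,Z)$ of real polynomials such that:

- $\|G-f_*\|\le2/B$;
- $Z$ is a constant multiple of $\prod_{j\le n}(z-x_j)$, taken over the first $n$ points of the run on $G$;
- $\|Z\|\le1$, and $Z(\zeta)=e^{-\lambda}$ at the above zero $\zeta$ of $G$.

Adding a multiple of $Z$ to $G$ does not change the first $n$ evaluations, by the condition on $\mu_n$ in Definition 2.1. Also $|Z'|\le2$ on $|z-\alpha_*|\le1/2$.

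**Lemma 3.2.** *Let $(G,Z)$ be a position at time $n$ and level $\lambda$, with $\|G-f_*\|\le1/B$ and $\lambda$ large in terms of $B$. There is a position $(G^+,Z^+)$ at time $n+d$ and level*

$$
\lambda^+=2^d(1-\theta)(\lambda+2\sqrt\lambda)
$$

*in each of the following cases.*

*(a) Short round: $d=1$ and $\theta=0$.*

*(b) Long round: $\theta=\eta/2$ and $d$ is some integer with $2\le d\le L+1$. Here we assume that evaluations $n+2,\dots,n+L+1$ use at most $2k+1$ registers, and that their constant $K$ satisfies $\sqrt\lambda\ge L^{CL}\log(2BK)$ for a large absolute $C$.*

*In both cases $G^+-G$ is a multiple of $Z$ of degree at most $n+d$ and norm at most $e^{-\sqrt\lambda/2}$. The zero moves by at most $e^{-\lambda}/8$.*

*Proof.* Put $\ell_x(z)=(z-x)/(1+|x-\alpha_*|)$. Then $\|\ell_x\|\le1$, and $|\ell_x(z)|\ge\frac13\min(1,|z-x|)$ on the disc.

(a) Let $x_*$ be the next point of the run. Put $Z_0=e^{-\sqrt\lambda}Z$ and $\tau=Z_0(\zeta)$. We have $|Z_0-\tau|\le\tau/8$ within distance $\tau/16$ of $\zeta$. So the two polynomials $G\pm Z_0/(32B)$ have zeros on opposite sides of $\zeta$, at distances between $\tau/(40B^2)$ and $\tau/16$.

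Choose one of them, $G_1$, whose zero $a$ satisfies $|a-x_*|\ge\tau/(40B^2)$. Multiply $Z_0\ell_{x_*}$ by a constant of modulus at most one to get a polynomial $Z_1$ with
$$Z_1(a)=t:=\tau^2/(200B^2).$$
Since $t\ge e^{-2(\lambda+2\sqrt\lambda)}$, scaling $Z_1$ down proves (a).

(b) Continue from $G_1$ and $Z_1$. The disc $D$ has radius $O(\tau^{4/3})$, so $Z_1=t(1+O(\tau^{1/3}))$ on $D$. Let $F$ and $V$ be the Taylor polynomials of degree $L+1$ of $G_1$ and $Z_1$ at $a$. Their remainders on $D$ are $O(t^{2(L+2)/3})$, so (3.3) holds.

Apply Lemma 3.1 from the state reached on $G_1$ after $n+1$ evaluations, and take the resulting $c$ and $j$. Write $F_{j-1}=F+Vh$ and put

$$
\varphi=\frac{F_{j-1}-G_1}{Z_1}=h+\frac{F-G_1+(V-Z_1)h}{Z_1}.
$$

The last fraction is $O(t^{(2L+1)/3})$ on $D$. By Cauchy's estimates, the derivatives of $\varphi$ up to order $L$ are $O(1)$ on $I$.

Let $p$ interpolate $\varphi$ at $x_1,\dots,x_{j-1}$, with $p=0$ if $j=1$. Then $\|p\|\lesssim1$ and $|p-\varphi|\lesssim|\omega_{j-1}|$ on $I$. Put $G^+=G_1+Z_1p$. We have $\|G^+-G\|\lesssim e^{-\sqrt\lambda}$, and the assumption on $\lambda$ gives the stated bound on this norm.

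By construction $G^+(x_i)=y_i$ for $i<j$. These points are distinct and lie in $D$, where $Z_1$ has no zero. They are therefore new, and the method must ask for function values there. Hence the actual run on $G^+$ continues with $x_1,\dots,x_j$.

Let $\zeta^+$ be the zero of $G^+$. Then

$$
|\zeta^+-b_{j-1}|\le B|G^+(b_{j-1})|\lesssim t|\omega_{j-1}(b_{j-1})|\lesssim t\prod_{i<j}\varepsilon_i^{1-\eta}=t^\eta\varepsilon_j^{1-\eta}.
$$

So $\zeta^+\in D$, which gives the bound on the movement of the zero. We also get $|\zeta^+-x_j|\ge\varepsilon_j^{1-\eta}/2$. For $i<j$ we have $|\zeta^+-x_i|\ge|y_i|/B\gtrsim\varepsilon_i$.

The polynomial $Z_1\ell_{x_1}\cdots\ell_{x_j}$ has norm at most one. Its modulus at $\zeta^+$ is

$$
\gtrsim t\,\varepsilon_1\cdots\varepsilon_{j-1}\,\varepsilon_j^{1-\eta}=\varepsilon_j^{2-\eta}\gtrsim\tau^{2^{j+1}(1-\eta/2)}.
$$

Here $\tau=e^{-\lambda-\sqrt\lambda}$ and the hidden factor is at most $e^{\sqrt\lambda}$. Scaling down gives $Z^+$, with $d=j+1$. □

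**Lemma 3.3.** *Start from $(f_*,e^{-\lambda_0})$ at time $0$ and perform rounds indefinitely, using long rounds only when the assumptions in (b) hold. If $\lambda_0$ is large, the polynomials $G$ converge to a real entire function $f$ in any prescribed neighbourhood of $f_*$. Whenever a round ends at time $n$, the run on $f$ satisfies*

$$
\log(1/e_n)\le\log4+2\lambda_0\,2^n\prod(1-\theta),\tag{3.11}
$$

*where the product is over the completed rounds.*

*Proof.* The level at time $n$ satisfies $\lambda\ge(3/2)^n\lambda_0$. Hence $\prod(1+2/\sqrt\lambda)\le2$ for large $\lambda_0$, and $\lambda\le2\lambda_02^n\prod(1-\theta)$.

A round at level $\lambda$ adds a polynomial of degree $O(\log\lambda)$ and norm at most $e^{-\sqrt\lambda/2}$. On a disc of radius $\varrho\ge1$ about $\alpha_*$, this polynomial is at most $\varrho^{O(\log\lambda)}e^{-\sqrt\lambda/2}$. The corrections are therefore summable on every disc, and their sum tends to zero as $\lambda_0\to\infty$. In particular, $\|G-f_*\|\le1/B$ throughout.

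All corrections after time $n$ are multiples of the current $Z$. So $f$ has the same first $n$ evaluations as the current $G$. Since $|Z'|\le2$, every zero of $Z$ is at distance at least $e^{-\lambda}/2$ from $\zeta$. The later movements of the zero add up to at most $e^{-\lambda}/4$. Thus $e_n\ge e^{-\lambda}/4$. □

**Theorem 3.4.** *Consider a stationary method with at most $2k+1$ registers, any initial state, and any real polynomial $f_*$ with a simple real zero. Every neighbourhood of $f_*$ contains a real entire function for which, with some constant $C$,*

$$
e_n\ge\exp(-C\rho^n)\quad\text{for all }n,\qquad \rho=2-\frac1{20(3k+5)2^k}.
$$

*Consequently (1.2) holds, and $2-E_m$ lies between two positive constant multiples of $2^{-m/2}/m$ for $m\ge3$.*

*Proof.* For a stationary method, $K$ does not depend on time. If $\lambda_0$ is large, every round can therefore be long. Each has $\theta=2^{-k}/40$ and length at most $L+1=3k+5$. Since $2(1-\theta)^{1/(L+1)}\le\rho$, inequality (3.11) gives the estimate at the ends of rounds. It extends to all $n$ because $e_n$ is nonincreasing and the rounds have bounded length.

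Together with Theorem 2.4 this proves (1.2). Even values of $m$ are covered because $E_m$ is nondecreasing in $m$. □

**Corollary 3.5.** *No stationary method with finitely many registers and $d$ evaluations per iteration guarantees R-order $2^d$. As $\delta\to0$, the least $m$ with $E_m\ge2-\delta$ is*

$$
2\log_2(1/\delta)-2\log_2\log_2(1/\delta)+O(1).
$$

## 4. Adaptive Methods

Index two thus requires growing memory. We say that a run *doubles its digits* if $e_n\le\exp(-c2^n)$ for some $c>0$ and all large $n$. Equivalently, it reaches accuracy $\epsilon$ with $\log_2\log(1/\epsilon)+O(1)$ evaluations.

**Theorem 4.1.** *Let $(m_n)$ be a nondecreasing sequence of integers with $m_n\ge5$. An adaptive method with $m_n$ registers that guarantees doubling of digits exists if and only if*

$$
\sum_{n}\frac1{m_n2^{m_n/2}}<\infty.\tag{4.1}
$$

*If (4.1) holds, one derivative-free method doubles its digits at every simple zero of every real analytic function, from every sufficiently close starting point.*

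*Proof. Sufficiency.* Use (2.2) with varying lengths. Put $k_0=2$ and
$$k_{\nu+1}=\min\big(k_\nu+1,\lfloor(m_n-1)/2\rfloor\big),$$
where $n$ is the time at which cycle $\nu$ ends. The lengths are nondecreasing and the storage bound is respected. The arithmetic work per step is polynomial in $n$.

By (2.3), $\varepsilon_{\nu+1}\le\varepsilon_\nu^{2^{k_\nu}-1}\le\varepsilon_\nu^3$, while $\Gamma_{k_\nu}\le\Gamma^{(\nu+2)^3}$. So the hypotheses of Lemma 2.3 persist if $x_0$ is close to $\alpha$, and

$$
\log(1/\varepsilon_\nu)\ge\log(1/\varepsilon_0)\,2^{k_0+\dots+k_{\nu-1}}\prod_{i<\nu}(1-2^{-k_i}).
$$

Within cycle $\nu$ we have $|y_j|\le\varepsilon_\nu^{2^{j-1}}$. It therefore suffices to prove that $\sum2^{-k_\nu}<\infty$.

The cycles with $k_{\nu+1}>k_\nu$ have distinct lengths, so they contribute at most $1$. If $k_{\nu+1}=k_\nu$, then $m_n\le2k_\nu+2$ throughout cycle $\nu$. The $k_\nu$ terms of (4.1) belonging to this cycle then add up to at least $2^{-k_\nu}/8$. Hence the sum is finite.

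*Necessity.* Suppose that the series diverges, and fix an adaptive method, an initial state and $f_*$. Put $M_i=m_{2^{i+2}}$. By Cauchy's condensation test,

$$
\sum_i\frac{2^i}{M_i2^{M_i/2}}=\infty.\tag{4.2}
$$

Call $i$ *active* if $M_i\le4i$ and $i\ge i_0$, where $i_0$ is large. The terms with $M_i>4i$ are at most $2^{-i}$, so (4.2) still diverges over the active indices.

A round beginning at a time $n\in[2^i,2^{i+1})$ will be long, with $k=\lfloor M_i/2\rfloor$, if $i$ is active. All other rounds will be short. We check that these long rounds are allowed.

Such a round has $L+1\le3M_i\le12i$. It therefore ends before time $2^{i+2}$ and uses at most $M_i\le2k+1$ registers.

The graph of each rule involved is described by $2^{n^{O(1)}}$ polynomials of degree $2^{n^{O(1)}}$. The graph of each function in (T2) is thus a projection of a semialgebraic set of the same complexity in $O(L^2)$ variables. A cylindrical decomposition for $s$ polynomials of degree $d$ in $l$ variables has size and degrees at most $(sd)^{2^{O(l)}}$ [2, Chapter 11]. The number of monotonicity intervals of a plane graph is polynomial in the number and degrees of the polynomials describing it. Hence $\log K\le2^{O(i^2)}$, and

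$$
L^{CL}\log(2BK)\le2^{O(i^2)}\le(3/2)^{n/2}\le\sqrt\lambda
$$

for $i\ge i_0$, as required.

For active $i$, at least $2^i/(6M_i)$ rounds begin in $[2^i,2^{i+1})$. Each has $\theta\ge2^{-M_i/2}/40$. By (4.2), $\prod(1-\theta)\to0$. Lemma 3.3 now gives, in every neighbourhood of $f_*$, a function for which $\liminf2^{-n}\log^+(1/e_n)=0$. □

## 5. Comparisons

Inverse interpolation at the latest $k+1$ points holds $2k+1$ numbers during an evaluation. Its index is the positive root of $p^{k+1}=p^k+\dots+1$ [13], which is about $2-2^{-k-1}$. By Theorem 2.4, this distance from two exceeds the best possible one by a factor of order $k$. Table 1 lists the theoretical values.

**Table 1.** Efficiency indices at equal storage.

| Registers | Inverse interpolation | Method (2.2) | Order $p_k$ per cycle |
|---|---|---|---|
| 3 | 1.6180 | 1.6180 | 1.6180 |
| 5 | 1.8393 | 1.8872 | 3.5616 |
| 7 | 1.9276 | 1.9601 | 7.5311 |
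| 9 | 1.9659 | 1.9847 | 15.5156 |
| 11 | 1.9836 | 1.9938 | 31.5078 |

The method TM7.53 of [12] interpolates at six points. As a table these take 11 registers, while (2.2) has the same order with 7. The method TM8 interpolates at fifteen points, which take 29 registers, and has index $7.99915^{1/3}\approx1.99993$. Method (2.2) exceeds $1.99994$ with 23.

## 6. Concluding Remarks

For tame rules and Hermite data, the question raised in [12] has two answers. With finitely many self-accelerating parameters, no stationary method guarantees index two, and in particular none guarantees order $8$ with three evaluations. With growing memory the digits can be doubled at every evaluation, and (4.1) is the exact condition on the growth. Logarithmic storage is enough, in place of the linear storage of the fully adaptive scheme.

Like the bound in [3], our barriers concern the worst function in a neighbourhood, and special functions may be solved faster. They do not cover rules that extract unboundedly many digits, or derivative evaluations at points not visited before. The two sides of (1.2) differ by a bounded factor, and we have not determined the exact values of $E_m$.

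## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980), 384–392.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), 327–341.

[4] S. Cassel, *Self-accelerating root search and optimisation methods based on rational interpolation*, arXiv:2008.04338, 2020.

[5] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85 (1994), 19–56.

[8] J. Džunić, *On efficient two-parameter methods for solving nonlinear equations*, Numer. Algorithms, 63 (2013), 549–569.

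[9] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM, 21 (1974), 643–651.

[10] T. Lotfi and P. Assari, *Two new three and four parametric with memory methods for solving nonlinear equations*, Int. J. Ind. Math., 7 (2015), 269–276.

[11] J. Rissanen, *On optimum root-finding algorithms*, J. Math. Anal. Appl., 36 (1971), 220–225.

[12] V. Torkashvand, *A two-step method adaptive with memory with eighth-order for solving nonlinear equations and its dynamic*, Comput. Methods Differ. Equ., 10 (2022), 1007–1026.

[13] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.

[14] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., 11 (1974), 934–949.
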